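# On asymptotically exact bootstrap confidence bounds for nondifferentiable functionals

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G09, 62G15, 60F10.

*Key words and phrases.* Bootstrap, empirical measure, homogeneous functional, directional derivative, moderate deviations.

**Abstract**

The bootstrap is inconsistent for functionals with a nonlinear directional derivative. We show that it consistently estimates something else: the conditional law of the error of Quenouille's jackknife estimator based on twice as many observations. This gives confidence bounds that need no tuning sequence and no estimate of the derivative. They are asymptotically exact for every Hadamard directionally differentiable functional on a countable Donsker class, convex or not, whose limit law is continuous. For differentiable functionals they approach the Wald bounds as the number of resamples grows. We also prove Cramér type theorems for functions of a bounded vector mean that have a nondegenerate Lipschitz directional derivative and a quadratic remainder. There the coverage error is $O(n^{-1/2})$ up to logarithms, and the relative error vanishes at levels exponentially small in a power of $n$. The results are not uniform over neighbourhoods of a point of nondifferentiability.

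**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations with an unknown distribution $P$ on a measurable space $S$. Write $\hat P_m$ for the empirical measure of the first $m$ observations, and $P_m^*$ for the empirical measure of $m$ independent draws from $\hat P_m$. Bootstrap confidence bounds for a functional $T(P)$ use the law of $T(P_n^*)-T(\hat P_n)$ in place of the law of $T(\hat P_n)-T(P)$. Their nominal error probability $\alpha$ is small, so the true error probability should be close to $\alpha$ in relative terms.

With this motivation Ermakov (2004, 2012) proved the moderate deviation principle for the joint law of $\hat P_n$ and $P_n^*$. We start from two of his findings on homogeneous functionals. First, $P_n^*-P$ deviates like a sum of two independent copies of $\hat P_n-P$. Second, for a norm $N$ the difference $N(P_n^*-P)-N(\hat P_n-P)$ has the same logarithmic upper tail as $N(\hat P_n-P)$. See (3.9) and Example 3.5 in Ermakov (2004). This agreement does not extend beyond the logarithmic scale, since the bootstrap is inconsistent whenever the directional derivative is nonlinear (Dümbgen, 1993; Fang and Santos, 2019).

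The general remedies examine $T$ at a distance much larger than $n^{-1/2}$, or require a consistent estimator of the derivative (Dümbgen, 1993; Politis and Romano, 1994; Hong and Li, 2018; Fang and Santos, 2019; Chen and Fang, 2019; Namkoong, 2026). With resamples of size $k=o(n)$, the natural error bounds for a corner and for curvature are $(k/n)^{1/2}$ and $k^{-1/2}$, and their sum exceeds $n^{-1/4}$. Such methods can also fail where the ordinary bootstrap works (compare Andrews and Guggenberger, 2010).

More is known under additional structure. Shao and Politis (2013) use subsamples of a fixed fraction of the data for asymptotically linear statistics. Kuchibhotla, Balakrishnan and Wasserman (2024) obtain relative accuracy at small levels when the median bias is known. Bugni (2010) and Cox and Shi (2023) treat moment inequalities, and Luedtke and van der Laan (2016) treat optimal treatment values.

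We give a method that uses only values of $T$ and only homogeneity of the derivative. If $\hat P'_m$ is the empirical measure of $X_{m+1},\dots,X_{2m}$, then
$$2(\hat P_{2m}-P)=(\hat P_m-P)+(\hat P'_m-P),\qquad P_m^*-P=(\hat P_m-P)+(P_m^*-\hat P_m).$$
Given the first $m$ observations, the two right-hand sides have nearly the same law, and homogeneity takes the factor 2 outside the functional. Thus bootstrapping half of the sample gives asymptotically exact bounds whenever the limit law is continuous (Theorem 2.1). Repeating the construction inside that half recovers the lost efficiency (Theorem 2.2).

For nondegenerate nonsmooth functions of bounded means we bound the relative error (Theorems 2.3 and 2.4). If the function is exactly homogeneous near the true mean, the half-sample bound has vanishing relative error for $\log(1/\alpha)=o(n^{1/2})$. This is the zone that Fan, Hall and Yao (2007) obtained for the bootstrap of the Studentized mean.

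Three ingredients are classical. Extrapolation from a half-sample is due to Quenouille (1949). Ranking a statistic among copies that share a conditioning variable is the device of Besag and Clifford (1989). We combine stages by the inverse normal rule of Lehmacher and Wassmer (1999).

Below, $C,c$ are positive constants that may change from one occurrence to the next, $[t]$ is the integer part of $t$, and $\Phi$ is the standard normal distribution function. We write $\mathbf P$ for probability and $\mathbf P_m$ for conditional probability given $X_1,\dots,X_m$.

**2. Main Results.** Let $\mathcal F$ be a countable, pointwise bounded $P$-Donsker class with $\sup_{f\in\mathcal F}|\int f\,dP|<\infty$. We regard measures as elements of $\ell^\infty(\mathcal F)$. Let $G$ be the Gaussian limit of $\sqrt n(\hat P_n-P)$, and let $\mathbb D$ be its support.

The real functional $T$ may depend on $n$. It is defined at $P$ and at finitely supported probability measures, and its value at an empirical measure is a measurable function of the observations.

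**A.** There are numbers $\gamma>0$, $r_n>0$ and a continuous map $D:\mathbb D\to\mathbb R$, with $D(sh)=s^\gamma D(h)$ for $s>0$, such that
$$r_n\big(T(Q_n)-T(P)\big)\to D(h)$$
along any subsequence on which $\sqrt n(Q_n-P)\to h\in\mathbb D$.

**A1.** The law of $D(G)$ has no atoms.

Hadamard directional differentiability gives A with $\gamma=1$ and $r_n=\sqrt n$. A second directional derivative with vanishing first derivative gives $\gamma=2$. The statistician must know $\gamma$, but not $r_n$ or $D$.

For $2m\le n$ draw $R$ independent bootstrap samples of size $m$ from $\hat P_m$, with empirical measures $P^*_{m,b}$. Define
$$Y_{m,b}=\frac{2^\gamma T(\hat P_{2m})-T(P^*_{m,b})}{2^\gamma-1},\qquad p_m(t)=\frac{\#\{b\le R:Y_{m,b}\le t\}+U_m}{R+1},$$
where $U_m$ is an independent uniform variable on $(0,1)$. For $R=\infty$ put $p_m(t)=\mathbf P_{2m}(Y_{m,1}\le t)$. If $\alpha(R+1)=k$ is an integer, then $p_m(t)\le\alpha$ simply means that $t$ is below the $k$-th smallest $Y_{m,b}$.

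**Theorem 2.1.** *Assume A and A1, and let $m/n\to\nu\in(0,1/2]$. Then, in probability,*
$$\sup_t\Big|\mathbf P_m\big(2^\gamma(T(\hat P_{2m})-T(P))\le t\big)-\mathbf P_m\big(T(P_m^*)-T(P)\le t\big)\Big|\to0.\tag{2.1}$$
*For any sequence $R=R_n\in\{1,2,\dots,\infty\}$ we also have, in probability,*
$$\sup_{0<\alpha<1}\big|\mathbf P_m\big(p_m(T(P))\le\alpha\big)-\alpha\big|\to0.\tag{2.2}$$

*Remark 2.1.* Let $\gamma=1$, and subtract $T(\hat P_m)-T(P)$ from both variables in (2.1). We see that the ordinary bootstrap law of $T(P_m^*)-T(\hat P_m)$ consistently estimates the conditional law of the error of the jackknife estimator $2T(\hat P_{2m})-T(\hat P_m)$.

Conditioning on half of the sample loses information. To recover it, put
$$n_j=[n2^{-j}]\quad(1\le j\le\log_2n),\qquad w_j=\Big(n_j\Big/\sum_in_i\Big)^{1/2}.$$
Use independent resampling and independent variables $U_{n_j}$ at the different stages $j$. Let $z_j(t)$ be $\Phi^{-1}(p_{n_j}(t))$ truncated to $[-\sqrt{n_j},\sqrt{n_j}]$, and define
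$$Z_n(t)=\sum_jw_jz_j(t),\qquad L_n(\alpha)=\inf\{t:Z_n(t)>\Phi^{-1}(\alpha)\}.$$
Since $Z_n$ is a nondecreasing right-continuous step function, $t<L_n(\alpha)$ holds if and only if $Z_n(t)\le\Phi^{-1}(\alpha)$.

**Theorem 2.2.** *Assume A and A1. Fix a finite $R\ge1$ and $\alpha\in(0,1)$.*

*i. We have $\mathbf P(T(P)<L_n(\alpha))\to\alpha$.*

*ii. If $\min(\alpha,1-\alpha)\ge1/(R+1)$, then $r_n(L_n(\alpha)-T(P))$ is bounded in probability.*

*iii. Let $D$ be linear, $r_n=\sqrt n$ and $\sigma^2=\operatorname{Var}D(G)$. Then for every $\epsilon>0$*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbf P\Big(\big|\sqrt n\,(L_n(\alpha)-T(\hat P_n))-\sigma\Phi^{-1}(\alpha)\big|>\epsilon\Big)=0.$$

We turn to rates and to small levels. Let $\gamma=1$ and $T(Q)=\phi(\int f\,dQ)$, where $\phi$ is a Borel function and $f:S\to\mathbb R^d$ is bounded with nonsingular covariance. After an affine change of variables, $f(X_1)$ has mean zero and covariance $I$. Fix $K\ge1$.

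**B.** We have $|f|\le K$. There are $\kappa\in[0,K]$ and a $K$-Lipschitz function $D$, positively homogeneous of degree one, such that
$$|\phi(h)-\phi(0)-D(h)|\le\kappa|h|^2\qquad\text{for }|h|\le1/K.$$

Either of the following conditions replaces the usual requirement of a nonzero gradient.

**B1.** For some unit vector $v$ we have $D(h+sv)\ge D(h)+s/K$ for all $h$ and all $s\ge0$.

**B2.** For some nonzero orthogonal projection $\Pi$ we have $D(h)=D(\Pi h)\ge|\Pi h|/K$ for all $h$.

In the next two theorems and their proofs, all constants depend only on $d$ and $K$.

**Theorem 2.3.** *Assume B and one of B1, B2. Let $m\ge2$, $1\le R\le\infty$, $0<\alpha<1$ and $u=\log(m/\alpha)\le cm$. Then*
$$\left|\log\frac{\mathbf P(p_m(T(P))\le\alpha)}{\alpha}\right|\le C\left(\frac{u+\sqrt u\log m+\kappa u^{3/2}}{\sqrt m}+\frac{u^2}m\right).\tag{2.3}$$
*Under B1 the same bound holds for $\mathbf P(p_m(T(P))>1-\alpha)$.*

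*Remark 2.2.* By (2.3), the ratio of the true to the nominal error probability tends to one if $\log(1/\alpha)=o(m^{1/3})$. When $\kappa=0$, the condition $\log(1/\alpha)=o(m^{1/2})$ suffices. In the whole moderate deviation zone, where $\alpha\to0$ and $\log(1/\alpha)=o(m)$, the error probability is $\alpha^{1+o(1)}$.

**Theorem 2.4.** *Assume B and B1. Let $n\ge2$, $0<\alpha\le1/2$, $u=\log(n/\alpha)$ and $u^{3/2}\log n\le c\sqrt n$.*

*i. For every $1\le R\le\infty$, both $\mathbf P(T(P)<L_n(\alpha))$ and $\mathbf P(T(P)\ge L_n(1-\alpha))$ equal*
$$\alpha\big(1+O(n^{-1/2}u^{3/2}\log n)\big).$$

*ii. Let $R=\infty$, and let $\sigma$ be the Lipschitz constant of $D$. With probability at least $1-C\alpha/n$,*
$$L_n(1-\alpha)-L_n(\alpha)\le\frac{2\sigma\Phi^{-1}(1-\alpha)}{\sqrt n}+\frac{Cu\log n}{n}.\tag{2.4}$$
*If $D$ is linear, then with the same probability, for $\beta\in\{\alpha,1-\alpha\}$,*
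$$\Big|L_n(\beta)-T(\hat P_n)-\frac{\sigma\Phi^{-1}(\beta)}{\sqrt n}\Big|\le\frac{Cu\log n}n.\tag{2.5}$$

Thus, to first order, the interval is the Wald interval at a smooth point. At a corner it is no longer than the Wald interval for a linear functional with the same Lipschitz constant.

*Remark 2.3.* We make no claim when $P$ lies at a distance of exact order $n^{-1/2}$ from a corner. Exactness under all such local alternatives is impossible (Hirano and Porter, 2012). Also, the bounds depend on the order of the observations, which must be chosen independently of their values.

Theorems 2.1 and 2.2 are proved in Section 4, and Theorems 2.3 and 2.4 in Sections 5 and 6.

**3. Examples.**

*Example 3.1. Homogeneous functionals.* Let $T(Q)=N^\gamma(Q-P_0)$ for a continuous seminorm $N$. At $P=P_0$ condition A holds with $D=N^\gamma$ and $r_n=n^{\gamma/2}$. Condition A1 holds, for instance, for the Kolmogorov and omega-square norms when $P_0$ is continuous.

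For $\gamma=1$ the functional is convex and Lipschitz, so A holds at every $P$. Subject to A1, the same interval for the distance is therefore asymptotically exact whether or not $P=P_0$. For a norm of finitely many bounded means with nonsingular covariance, B and B2 hold at $P_0$ with $\kappa=0$.

*Example 3.2. Minimax values.* Let $T(Q)=\min_i\max_k\int f_{ik}\,dQ$, for finitely many bounded functions with nonsingular covariance. This functional is in general neither convex nor concave. It is piecewise linear, so B holds with $\kappa=0$. Adding $s$ to every mean adds $s$ to $T$, which gives B1. All four theorems apply, whatever the pattern of ties. The same is true for the $k$-th largest of several means.

*Example 3.3. Eigenvalues.* Let $T$ be the $k$-th largest eigenvalue of the covariance matrix of a bounded vector. Suppose that its coordinates and their monomials of degree two have nonsingular covariance. Under a perturbation $H$ of the matrix, $T$ changes by an ordered eigenvalue of the compression of $H$ to the eigenspace, up to $O(\|H\|^2)$. This gives B, and the direction $H=I$ gives B1. The multiplicity of the eigenvalue need not be known.

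*Example 3.4. A nearby corner.* Let $P$ have mean zero and variance one, and let $T(Q)=|\int x\,dQ-\theta_n|$. Conditions A and A1 hold if $\sqrt n\theta_n\to0$, and also if $\sqrt n\theta_n\to\infty$, however slowly. In contrast, the bootstrap with resample size $k\to\infty$, $k=o(n)$, fails when $n^{-1/2}\ll\theta_n\ll k^{-1/2}$. Its limit is then the law of the modulus of a normal variable, while the true limit is normal.

**4. Proofs of Theorems 2.1 and 2.2.** Put
$$V_0=2^\gamma\big(T(\hat P_{2m})-T(P)\big),\qquad V_b=T(P^*_{m,b})-T(P).\tag{4.1}$$
These variables are independent under $\mathbf P_m$, and $Y_{m,b}\le T(P)$ if and only if $V_b\ge V_0$. We may multiply all of them by the same positive constant.

**Lemma 4.1.** *Let $V_0,V_1,\dots$ and a uniform variable $U$ be independent, with $V_1,V_2,\dots$ identically distributed. Let $\Gamma_+$ be concave and $\Gamma_-$ convex, both continuous and nondecreasing on $[0,1]$. Suppose that for all $t$*
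$$\mathbf P(V_0\ge t)\le\Gamma_+(\mathbf P(V_1>t)),\qquad \mathbf P(V_0>t)\ge\Gamma_-(\mathbf P(V_1\ge t)).$$
*Let $p=(\#\{1\le b\le R:V_b\ge V_0\}+U)/(R+1)$, or its almost sure limit if $R=\infty$. Then*
$$\Gamma_-(y)\le\mathbf P(p<y)\le\mathbf P(p\le y)\le\Gamma_+(y),\qquad 0<y<1.$$
*The same holds if the count uses $V_b>V_0$.*

*Proof.* Let $q(y)=\inf\{t:\mathbf P(V_1>t)\le y\}$. Then $\mathbf P(V_1>q(y))\le y\le\mathbf P(V_1\ge q(y))$. Hence both $\mathbf P(V_0>q(y))$ and $\mathbf P(V_0\ge q(y))$ lie in $[\Gamma_-(y),\Gamma_+(y)]$.

Represent $V_b=q(\omega_b)$, $b\ge1$, with independent uniform variables $\omega_b$. For $1\le k\le R$, the event $p\le k/(R+1)$ is almost surely the event $V_0>q(\omega_{(k)})$. For the strict count it is the event $V_0\ge q(\omega_{(k)})$. Since $\mathbf E\omega_{(k)}=k/(R+1)$, Jensen's inequality gives the bounds at $y=k/(R+1)$.

Letting $t\to\pm\infty$ in the hypothesis gives them at $y=0$ and $y=1$. The distribution function of $p$ is affine between these points, so concavity and convexity give the bounds everywhere. The case $R=\infty$ follows by weak convergence and the continuity of $\Gamma_\pm$. ∎

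We shall use the following standard fact. Take finitely many disjoint blocks of observations and finitely many independent bootstrap samples from initial segments, with all sizes tending to infinity. Then the empirical processes of the blocks and the processes $\sqrt m(P^*_{m,b}-\hat P_m)$ converge jointly to independent copies of $G$.

Indeed, each of them converges to $G$, by the Donsker property and the theorem of Giné and Zinn (1990). The resamples are independent given the data, so the ordinary and conditional central limit theorems identify the joint finite-dimensional limits. By A, we may pass to the values of $T$ using the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11).

*Proof of Theorem 2.1.* Multiply the variables (4.1) by $\nu^{\gamma/2}r_n$. Define $V_0'$ like $V_0$, but with $X_{m+1},\dots,X_{2m}$ replaced by independent copies. The fact above and the homogeneity of $D$ give
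$$(V_0,V_0',V_1,V_2)\Rightarrow\big(D(G+G_i)\big)_{i=1}^4,\tag{4.2}$$
where $G,G_1,\dots,G_4$ are independent and identically distributed. By A1 the marginal limit law has no atoms.

Let $F_i(t)=\mathbf P_m(V_i\le t)$. The four variables in (4.2) are conditionally independent. Therefore $\mathbf EF_0(t)^2$, $\mathbf EF_0(t)F_1(t)$ and $\mathbf EF_1(t)^2$ have the same limit, and
$$\mathbf E(F_0(t)-F_1(t))^2\to0\quad\text{for every }t.\tag{4.3}$$

Choose $-\infty=t_0<\dots<t_k=\infty$ so that $D(G+G_1)$ falls in each cell $(t_{i-1},t_i]$ with probability $1/k$. We use the hypercontractive inequality of Nelson (1973): if two $\rho$-correlated copies of a Gaussian element each lie in a set with probability $a$, then both lie in it with probability at most $a^{2/(1+\rho)}$. The elements $G+G_3$ and $G+G_4$ have $\rho=1/2$. Hence
$$\lim_n\sum_{i=1}^k\mathbf E\big(F_1(t_i)-F_1(t_{i-1})\big)^2\le k\cdot k^{-4/3}.\tag{4.4}$$

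Put $\delta_m=\sup_t\max\{F_1(t)-F_0(t-),\,F_0(t)-F_1(t-)\}$. By monotonicity,
$$\delta_m\le\max_i|F_0(t_i)-F_1(t_i)|+\max_i\big(F_1(t_i)-F_1(t_{i-1})\big).$$
Now (4.3) and (4.4) give $\limsup\mathbf E\delta_m\le k^{-1/6}$ for every $k$. This proves (2.1). Applying Lemma 4.1 under $\mathbf P_m$ with $\Gamma_\pm(y)=y\pm\delta_m$ proves (2.2). ∎

*Proof of Theorem 2.2.* Let $\mathcal G_j$ be generated by $X_1,\dots,X_{n_j}$ and the auxiliary randomness of the stages $i>j$. Since $2n_{j+1}\le n_j$, the variables $z_i(T(P))$ with $i>j$ are $\mathcal G_j$-measurable. The conditional law of $z_j(T(P))$ given $\mathcal G_j$ is its law under $\mathbf P_{n_j}$. By (2.2) and successive conditioning, the variables $z_1(T(P)),\dots,z_J(T(P))$ converge jointly to independent standard normal variables, for each fixed $J$.

For all $t$ we have
$$\frac{U_m}{R+1}\le p_m(t)\le\frac{R+U_m}{R+1}.$$
Hence $\mathbf E\sup_t|z_j(t)|\le C(R)$. Also $w_j\le C2^{-j/2}$ and $w_j\to2^{-j/2}$. Thus, uniformly in $n$,
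$$\mathbf E\sup_t\Big|\sum_{j>J}w_jz_j(t)\Big|\le C(R)2^{-J/2}.\tag{4.5}$$
Consequently $Z_n(T(P))$ is asymptotically standard normal, which proves *i*.

For *ii*, fix $J\ge2$ and take $t=T(P)-M/r_n$. If $M$ and $n$ are large, then by (4.2), with probability close to one, all $Y_{n_j,b}$ with $j\le J$ exceed $t$ and the truncation at these stages is inactive. On this event $z_j(t)=\Phi^{-1}(U_{n_j}/(R+1))<0$ for $j\le J$.

Since $2^{-1/2}+2^{-1}>1$, the sum of the first two terms with their limiting weights is strictly less than $\Phi^{-1}(1/(R+1))\le\Phi^{-1}(\alpha)$. The law of the gap does not depend on $J$. Choosing first $J$ by (4.5) and then $M$, we obtain $t<L_n(\alpha)$ with probability as close to one as we wish. The upper estimate is symmetric.

For *iii*, let $\xi_j,\xi_{jb}$ be independent standard normal variables, and put $\xi=\sum_j2^{-j/2}\xi_j$. Here $\xi_j$ corresponds to the block $X_{n_j+1},\dots,X_{2n_j}$. By linearity of $D$, jointly for finitely many $j$,
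$$\sqrt{n_j}\big(Y_{n_j,b}-T(P)\big)\Rightarrow\sigma(\xi_j-\xi_{jb}),\qquad\sqrt n\big(T(\hat P_n)-T(P)\big)\Rightarrow\sigma\xi.$$
Fix $s$, and put $\zeta_j=2^{-j/2}(\xi+s)-\xi_j$. With independent uniform variables $U_j$, we get from (4.5)
$$Z_n\Big(T(\hat P_n)+\frac{\sigma s}{\sqrt n}\Big)\Rightarrow\sum_j2^{-j/2}\zeta_j^R,\qquad\zeta_j^R=\Phi^{-1}\Big(\frac{\#\{b\le R:-\xi_{jb}\le\zeta_j\}+U_j}{R+1}\Big).$$

By the law of large numbers, $\zeta_j^R\to\zeta_j$ as $R\to\infty$. If $\zeta_j$ were standard normal, then $\zeta_j^R$ would be standard normal too. In fact $\zeta_j$ has law $N(2^{-j/2}s,1-2^{-j})$, whose density is at most $\sqrt2e^{s^2/2}$ times the standard one. So $\mathbf E|\zeta_j^R|\le\sqrt2e^{s^2/2}$ for all $j$ and $R$.

It follows that the series converges in probability, as $R\to\infty$, to $\sum_j2^{-j/2}\zeta_j=s$. Taking $s=\Phi^{-1}(\alpha)\pm\epsilon/\sigma$ proves *iii*. ∎

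**5. Proof of Theorem 2.3.** We compare the true and bootstrap laws directly, because a Gaussian approximation would not reach the zone $o(m^{1/2})$. Since $\log m\le u\le cm$, we may assume that $m$ is large.

Put
$$a=\sqrt m\int f\,d\hat P_m,\qquad e_0=\sqrt m\int f\,d\hat P_m',\qquad e_1=\sqrt m\int f\,d(P_m^*-\hat P_m).$$
In this section and the next, the variables (4.1) are multiplied by $\sqrt m$. Condition B gives, for $i=0,1$,
$$|V_i-D(a+e_i)|\le\kappa|a+e_i|^2/\sqrt m\qquad\text{if }|a+e_i|\le\sqrt m/K.\tag{5.1}$$

Let $\psi_0$ and $\psi_1$ be the cumulant generating functions of the centered vector $f$ under $P$ and under $\hat P_m$. Define
$$\Delta=\sup_{|s|\le1}\|\psi_0''(s)-\psi_1''(s)\|.$$
The entries of $\psi_i''(s)$ are rational functions of the means of $f^\beta e^{s\cdot f}$, $|\beta|\le2$, with denominators bounded away from zero. Expanding the exponential gives
$$\Delta\le C\sum_{|\beta|\le2}\sum_\mu\frac1{\mu!}\Big|\int f^{\beta+\mu}\,d(\hat P_m-P)\Big|,$$
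where $\beta,\mu$ are multi-indices. Hoeffding's inequality and the triangle inequality show that $\Delta$ has sub-Gaussian norm at most $C/\sqrt m$. In particular, for $x,\lambda\ge0$,
$$\mathbf P(\Delta>x)\le2e^{-cmx^2},\qquad\mathbf E\Delta\le\frac C{\sqrt m},\qquad\log\mathbf Ee^{\lambda\Delta}\le C\Big(\frac\lambda{\sqrt m}+\frac{\lambda^2}m\Big).\tag{5.2}$$

We smooth the laws of $e_0$ and $e_1$ slightly. Let $A$ be a large constant, $b=A/\sqrt m$ and $k=[A\log m]$. Let $\omega$ be the sum of $k$ independent vectors uniform on $[-b,b]^d$, independent of everything else. Then $|\omega|\le C\log m/\sqrt m$. Let $g_i$ be the continuous density of $y_i=e_i+\omega$ under $\mathbf P_m$.

**Lemma 5.1.** *If $\Delta\le c$, $1\le r\le c\sqrt m$ and $|y|,|y'|\le r$, then*
$$|\log g_0(y)-\log g_1(y')|\le C\big(r^2\Delta+r|y-y'|+r/\sqrt m\big).$$

*Proof.* The cumulant generating function of $y_i$ is
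$$\Lambda_i(\lambda)=m\psi_i(\lambda/\sqrt m)+\log\mathbf Ee^{\lambda\cdot\omega}.$$
Its gradient vanishes at zero. For $|\lambda|\le3r$ its Hessian is $I+O(\Delta+r/\sqrt m)$, and so is at least $I/2$.

Therefore $I_i(y)=\sup_\lambda(\lambda\cdot y-\Lambda_i(\lambda))$ is attained at a point with $\nabla\Lambda_i(\lambda)=y$ and $|\lambda|\le2r$. Since $|\Lambda_0(\lambda)-\Lambda_1(\lambda)|\le\Delta|\lambda|^2/2$ there,
$$|I_0(y)-I_1(y')|\le2r^2\Delta+2r|y-y'|.\tag{5.3}$$

Tilt the law of $y_i$ by this $\lambda$. Then $g_i(y)=e^{-I_i(y)}\tilde g$, where $\tilde g$ is the value of the tilted density at its own mean. By Fourier inversion,
$$\tilde g=(2\pi)^{-d}\int\chi(t/\sqrt m)^m\chi_\omega(t)\,dt.$$
Here $\chi$ and $\chi_\omega$ are the characteristic functions of one summand and of $\omega$, both tilted and centered. The summand is bounded by $2K$ and has covariance $\Sigma=I+O(\Delta+r/\sqrt m)$.

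There is $c_1$, depending only on $d$ and $K$, such that for $|t|\le c_1\sqrt m$ Taylor's formula gives
$$|\chi(t/\sqrt m)^m-e^{-t\cdot\Sigma t/2}|\le Cm^{-1/2}|t|^3e^{-|t|^2/8},\qquad|\chi_\omega(t)-1|\le Ckb^2|t|^2.$$

Choose $c$ after $A$, so that $b|\lambda|\le1$. Direct integration shows that the characteristic function of a tilted uniform coordinate has modulus at most $\min(1,C/(b|t_l|))$, with an absolute constant $C$. If $A$ is large and $|t|>c_1\sqrt m$, this is at most $1/2$ for some coordinate $l$. So the integral over $|t|>c_1\sqrt m$ is at most $2^{2-k}(C/b)^d\le C/m$.

Thus $\tilde g=(2\pi)^{-d/2}(1+O(\Delta+r/\sqrt m))$. Together with (5.3), this proves the lemma. ∎

Put $r=C_1\sqrt u$ and $E=\{|a|\le r,\ \Delta\le r/\sqrt m\}$. By Hoeffding's inequality and (5.2), we can choose $C_1$ so that
$$\mathbf P(E^c)\le e^{-u},\qquad\mathbf P_m(|y_i|>r)\le e^{-u}.$$
Now take the constant $c$ of the theorem small enough, and work on $E$. By (5.1) and the bound on $|\omega|$,
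$$|V_i-D(a+y_i)|\le s:=C\,\frac{\log m+\kappa u}{\sqrt m}\qquad\text{if }|y_i|\le2r.\tag{5.4}$$
Moreover $3Ks\le r$.

Define
$$\Psi(y)=y+3Ks\,v\ \ \text{under B1},\qquad\Psi(y)=y+3Ks\,\frac{\Pi(a+y)}{|\Pi(a+y)|}\ \ \text{under B2}.$$
Outside a null set, $\Psi$ is injective, has Jacobian at least one, moves points by $3Ks$, and satisfies $D(a+\Psi(y))\ge D(a+y)+3s$.

Fix $t$, and let $W=\{y:|y|\le r,\ D(a+y)\ge t-s\}$. By (5.4), the event $\{V_0\ge t,\ |y_0|\le r\}$ implies $y_0\in W$, and the event $y_1\in\Psi(W)$ implies $V_1>t$. A change of variables and Lemma 5.1, with radius $2r$, give
$$\mathbf P_m(y_0\in W)\le e^\epsilon\,\mathbf P_m(y_1\in\Psi(W)),\qquad\epsilon=C(u\Delta+s\sqrt u).$$
Therefore
$$\mathbf P_m(V_0\ge t)\le e^\epsilon\,\mathbf P_m(V_1>t)+e^{-u}.$$
The same inequality holds with the indices 0 and 1 interchanged.

Apply Lemma 4.1 with $\Gamma_+(y)=e^\epsilon y+e^{-u}$ and $\Gamma_-(y)=e^{-\epsilon}(y-e^{-u})$. Since $e^{-u}=\alpha/m$, on $E$ we obtain
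$$\alpha e^{-\epsilon}(1-1/m)\le\mathbf P_m\big(p_m(T(P))\le\alpha\big)\le\alpha(e^\epsilon+1/m).$$
Take expectations, and recall that $\mathbf P(E^c)\le\alpha/m$. For the upper bound use the last inequality in (5.2). For the lower bound use Jensen's inequality conditionally on $E$, together with $\mathbf E(\Delta\mid E)\le C/\sqrt m$. This proves (2.3).

Under B1 the functional $-T$ also satisfies B and B1, with the direction $-v$. The strict version of Lemma 4.1 then gives the assertion for the other tail. ∎

**6. Proof of Theorem 2.4.** We use the following case of Theorem 1.1 in Zaitsev (1987).

**Theorem 6.1.** *Let $e$ be a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $\tau$. Let $\eta'$ be a centered Gaussian vector with the same covariance. Then for every Borel set $W$ and every $\lambda>0$,*
$$\mathbf P(e\in W)\le\mathbf P(\operatorname{dist}(\eta',W)\le\lambda)+C_d\exp(-c_d\lambda/\tau).$$

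We keep the notation $a,e_i,V_i$ of Section 5. Let $\eta$ be an independent standard normal vector, and put
$$\zeta(t)=\Phi^{-1}\big(\mathbf P_m(D(a+\eta)\ge t)\big).$$
By B1 this is finite, and $1/K\le\sigma\le K$. For $s\ge0$ we have
$$s/\sigma\le\zeta(t-s)-\zeta(t)\le Ks.\tag{6.1}$$
The left inequality follows from Gaussian isoperimetry (Borell, 1975): enlarging a set by $s/\sigma$ increases $\Phi^{-1}$ of its measure by at least $s/\sigma$. For the right one, translation by $Ksv$ maps $\{D(a+\cdot)\ge t-s\}$ into $\{D(a+\cdot)\ge t\}$. By the Neyman–Pearson lemma, this translation changes $\Phi^{-1}$ of the Gaussian measure by at most $Ks$.

Put $M=(5+20K^2)^2$ and $\delta=e^{-Mu}$. Consider $m\ge C_0u$, where $C_0$ is chosen below. Let $\hat\Sigma$ be the covariance of $f$ under $\hat P_m$. By Hoeffding's inequality, the event
$$E_m=\big\{|a|\le C\sqrt u,\ \|\hat\Sigma-I\|\le C\sqrt{u/m}\big\}$$
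has probability at least $1-e^{-2u}$.

Work on $E_m$. Outside events of total conditional probability at most $\delta/2$, we have $|e_i|,|\eta|\le C\sqrt u$. Then both the remainder in (5.1) and $|\hat\Sigma^{1/2}\eta-\eta|$ are at most $Cu/\sqrt m$. Apply Theorem 6.1, with $\tau=2K/\sqrt m$ and $\lambda=Cu/\sqrt m$, to the upper and lower level sets of $D(a+\cdot)$. Using (6.1), we obtain for $i=0,1$ and all $t$
$$\Phi(\zeta(t)-\epsilon_m)-\delta\le\mathbf P_m(V_i>t)\le\mathbf P_m(V_i\ge t)\le\Phi(\zeta(t)+\epsilon_m)+\delta,\tag{6.2}$$
where $\epsilon_m=Cu/\sqrt m$. Choose $C_0\ge M$ so large that (5.1) applies above and $\epsilon_m\le\sqrt u/2$.

*Proof of i.* The function $H(y)=\Phi(\Phi^{-1}(y)+2\epsilon_m)$ is concave and vanishes at zero, so it is subadditive. By (6.2), Lemma 4.1 applies with
$$\Gamma_+(y)=H(y)+H(\delta)+\delta,\qquad\Gamma_-(y)=1-\Gamma_+(1-y).$$
The Cauchy–Schwarz inequality gives $H(\delta)\le\delta^{1/2}e^{2\epsilon_m^2}\le e^{-2u}$. Hence, for $m=n_j\ge C_0u$, on $E_m$ and for all $x$,
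$$\Phi(x-2\epsilon_m)-Ce^{-2u}\le\mathbf P_m\big(z_j(T(P))\le x\big)\le\Phi(x+2\epsilon_m)+Ce^{-2u}.\tag{6.3}$$
Truncation at $\pm\sqrt m$ changes only the constant here, because $\sqrt m-2\epsilon_m\ge2\sqrt u$.

Let $J$ be the last stage with $n_J\ge C_0u$, and put $\Theta=u\log n/\sqrt n$. Since $\sum_jn_j=n-O(\log n)$ and $|z_j|\le\sqrt{n_j}$,
$$\sup_t\sum_{j>J}w_j|z_j(t)|\le\frac{Cu}{\sqrt n},\qquad\sum_{j\le J}w_j\epsilon_{n_j}\le C\Theta,\qquad\sum_{j\le J}w_j^2=1-O(u/n).\tag{6.4}$$

Condition successively on the fields $\mathcal G_1,\dots,\mathcal G_J$ of Section 4. At step $j$, (6.3) allows us to replace $z_j(T(P))$ by an independent standard normal variable shifted by $\mp2\epsilon_{n_j}$. This gives an upper or a lower bound, with an error of at most $Ce^{-2u}$. By (6.4), for $|x|\le\sqrt{2u}$,
$$\Phi(x-C\Theta)-Ce^{-2u}\log n\le\mathbf P\big(Z_n(T(P))\le x\big)\le\Phi(x+C\Theta)+Ce^{-2u}\log n.$$
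Take $x=\Phi^{-1}(\alpha)$ and $x=\Phi^{-1}(1-\alpha)$. Near these points the logarithmic derivative of the normal tail is $O(\sqrt u)$. Also $e^{-2u}\log n\le\alpha/n$ and $\sqrt u\,\Theta\le c$. This proves *i*.

*Proof of ii.* Let $R=\infty$. At stage $j\le J$, with $m=n_j$, the number $p_m(t)$ is the value of the function $x\mapsto\mathbf P_m(V_1\ge x)$ at $x=V_0-\sqrt m(t-T(P))$. Using the function $\zeta$ and the variable $V_0$ of that stage, put
$$\tilde z_j(t)=\zeta\big(V_0-\sqrt{n_j}\,(t-T(P))\big),\qquad\tilde Z(t)=\sum_{j\le J}w_j\tilde z_j(t).$$
By (6.2) with $i=0$, with probability at least $1-C\alpha/n$ all the events $E_{n_j}$ occur and $|\tilde z_j(T(P))|\le3\sqrt u$ for all $j\le J$. We work on this event.

Let $\mathcal I=\{t:|t-T(P)|\le20\sigma\sqrt{u/n}\}$. By (6.1), $|\tilde z_j|\le(3+20K^2)\sqrt u$ on $\mathcal I$. Within distance $2\epsilon_{n_j}$ of this range the normal density is at least $ce^{-Mu/2}$. So the term $\delta$ in (6.2) moves $\Phi^{-1}$ by less than $\epsilon_{n_j}$, and the truncation is inactive. Thus $|z_j-\tilde z_j|\le2\epsilon_{n_j}$ on $\mathcal I$, and (6.4) gives
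$$\sup_{\mathcal I}|Z_n-\tilde Z|\le C\Theta.$$

By (6.1), the function $\tilde Z$ is continuous and increases with slope at least $\sigma^{-1}\sqrt n\,(1-O(u/n))$. Also $|\tilde Z(T(P))|\le3\sqrt u\sum_jw_j\le8\sqrt u$. Hence, for $\beta\in\{\alpha,1-\alpha\}$, the point $L_n(\beta)$ lies in $\mathcal I$ and
$$\tilde Z(L_n(\beta))=\Phi^{-1}(\beta)+O(\Theta).\tag{6.5}$$
The bound on the slope now gives (2.4).

Finally let $D$ be linear, so that $\zeta(x)=(D(a)-x)/\sigma$. Discard a further event of probability at most $C\alpha/n$, so that $|e_0|\le C\sqrt u$ at every stage $j\le J$ and $|\int f\,d\hat P_n|\le C\sqrt{u/n}$. By (5.1),
$$\sigma\tilde z_j(t)=\sqrt{n_j}\,(t-T(P))-n_j^{-1/2}\sum_{n_j<i\le2n_j}D(f(X_i))+O(\epsilon_{n_j}).$$
The blocks $(n_j,2n_j]$ with $j\le J$ are disjoint and contain all but $O(u)$ of the indices $1,\dots,n$. Summing with the weights $w_j$ and applying B to $\hat P_n$, we get on $\mathcal I$
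$$\tilde Z(t)=\sqrt n\,(t-T(\hat P_n))/\sigma+O(\Theta).$$
Together with (6.5), this proves (2.5). ∎
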